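\documentclass[a4paper,reqno,11pt]{amsart}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\bt}{\mathbf t}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\gE}{\gamma_{\mathrm E}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Pf}{Pf}

\begin{document}
\title[Point-to-line models with arbitrary parameters]{Point-to-line polymers with arbitrary parameters:\\ limit laws and the complete GOE expansion}
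\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bisi and Zygouras derived the Tracy--Widom GOE limit of point-to-line last passage percolation with i.i.d.\ exponential weights. We consider the point-to-line log-gamma polymer with shapes $a_i+a_{n+1-j}$, for arbitrary positive $a_1,\dots,a_n$, together with its zero temperature limit. Assume that the fluctuation scale $\sigma$ of the free energy exceeds an absolute constant; at zero temperature no assumption is needed. We determine the Kolmogorov distance to the GOE law up to absolute constants, and give a closed formula for the expansion around this law to all orders, with uniform remainders. Each term is a combination of derivatives of the GOE distribution function with polynomial coefficients. In the regime $\sigma\to\infty$ we find all limit laws, and show that GOE fluctuations occur if and only if $\sigma\min_j a_j\to\infty$. For the flat KPZ equation we obtain the full long-time expansion of the one-point law, and the exact rate $1/t$.
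\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

This paper determines when, and how fast, a point-to-line model with arbitrary parameters approaches the Tracy--Widom GOE distribution $F_1$ in the regime of large fluctuations.

Fix $n\ge1$ and $a_1,\dots,a_n>0$. On the triangle $\{(i,j): i,j\ge1,\ i+j\le n+1\}$ put $\theta_{i,j}=a_i+a_{n+1-j}$. A path makes horizontal steps $(i,j)\to(i,j+1)$ and vertical steps $(i,j)\to(i+1,j)$. Let $\Pi$ be the set of paths from $(1,1)$ to the line $i+j=n+1$. We study two models with independent weights.
\begin{enumerate}
\item[(i)] \emph{Last passage percolation}: $\tau=\max_{\pi\in\Pi}\sum_{v\in\pi}W_v$, where $W_v$ is exponential with rate $\theta_v$.
\item[(ii)] The \emph{log-gamma polymer} \cite{Sep12,BZ19}: $Z=\sum_{\pi\in\Pi}\prod_{v\in\pi}W_v$, where $1/W_v$ is gamma distributed with shape $\theta_v$ and rate $1$.
\end{enumerate}
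If $a$ is replaced by $\delta a$ in (ii), then $\delta\log Z\to\tau$ in law as $\delta\to0$. Bisi and Zygouras \cite[Theorem 1.1]{BZ17} proved that, for $n=2N$ and $a_j\equiv\gamma$,
\begin{equation}\label{BZ}
\lim_{N\to\infty}\P\big(\tau\le 2N/\gamma+rN^{1/3}\big)=F_1(2^{1/3}\gamma r).
\end{equation}

We state our results for the polymer first. Let $\psi$ be the digamma function and $a_*=\min_ja_j$, and let $b$ run over the multiset $\{a_j+l:1\le j\le n,\ l=0,1,\dots\}$. Define
\begin{gather*}
\mu=-\sum_j\psi(a_j),\qquad \sigma=\Big(2\sum_bb^{-3}\Big)^{1/3},\qquad X=\frac{2(\log Z-\mu)}{\sigma},\\
\rho_k=\frac2k\sum_b(\sigma b)^{-k}\quad(k=5,7,\dots),\qquad \eps=\frac{\max(1,1/a_*)}{\sigma}.
\end{gather*}
Note that $\sigma a_*\ge2^{1/3}$, $\sigma^{-1}\le\eps$ and $\rho_k\le\eps^{k-3}$. In particular $\eps\le1$ if and only if $\sigma\ge1$.

Let $\cC$ be the upward contour made of the rays $\{re^{\pm\ii\pi/3}:r\ge\frac12\}$ and the segment joining their tips. For a polynomial $Q$ in the odd power sums $p_l=\sum_ix_i^l$, set
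\begin{equation}\label{bracket}
\langle Q\rangle_s=\sum_{k\ge0}\frac{(-1)^k}{k!}\int_{\cC^k}Q\prod_{i<j}\Big(\frac{x_i-x_j}{x_i+x_j}\Big)^2\prod_{i=1}^ke^{x_i^3/3-sx_i}\frac{\dd x_i}{4\pi\ii x_i}.
\end{equation}
By Cauchy's determinant, $\langle1\rangle_s$ is the Fredholm determinant of Sasamoto's kernel $\Ai(s+\lambda+\xi)$ on $L^2(\R_+)$, which equals $F_1(s)$ \cite{Sa05,FS05}. Lemma~\ref{rec} below expresses every $\langle Q\rangle_s$, by a finite recursion, as a combination of derivatives of $F_1$ with polynomial coefficients. With $\zeta$ the Riemann zeta function, put
\begin{gather*}
\cE=\exp\Big(\sum_{k=5,7,\dots}\rho_kp_k+\sum_{m\ge3}\frac{\zeta(m)}{m\sigma^m}\,\omega_m\Big),\\
\omega_m=-2^mp_1^m+\begin{cases}2^mp_m,&m\text{ odd},\\ 2\sum_{l\text{ odd}}\binom mlp_lp_{m-l},&m\text{ even}.\end{cases}
\end{gather*}
Give $\sigma^{-1}$ order $1$ and $\rho_k$ order $k-3$. The part $\cE_j$ of $\cE$ of order $j$ is a polynomial whose coefficients are $O(\eps^j)$.

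\begin{theorem}\label{thm:exp}
For each $M\ge0$ there is a constant $C_M$ such that, for all $n$ and $a$ with $\sigma\ge1$,
\[
\sup_{s\in\R}\Big|\P(X\le s)-\sum_{j=0}^M\langle\cE_j\rangle_s\Big|\le C_M\,\eps^{M+1}.
\]
In particular, with $\eta=\rho_5+\sigma^{-3}$ and uniformly in $s,n,a$,
\begin{equation}\label{two}
\P(X\le s)=F_1(s)-\rho_5\big(s^2F_1'+2F_1''\big)(s)+\frac{8\zeta(3)}{3\sigma^3}\big(F_1'''-sF_1'\big)(s)+O(\eps\eta).
\end{equation}
\end{theorem}

The resulting rate cannot be improved by any change of centering or scale. Let
\[
d(X)=\inf_{A>0,\,B\in\R}\ \sup_s|\P(X\le s)-F_1(As+B)|.
\]

\begin{theorem}\label{thm:rate}
There are absolute constants $c,C,\sigma_0>0$ such that, for all $n$ and $a$ with $\sigma\ge\sigma_0$,
\[
c\,\eta\le d(X)\le\sup_s|\P(X\le s)-F_1(s)|\le C\eta .
\]
Along a sequence of models with $\sigma\to\infty$, some affine normalization of $\log Z$ converges in law to $F_1$ if and only if $\sigma a_*\to\infty$.
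\end{theorem}

For $a_j\equiv\gamma$ one has $\eta\asymp(n(1+\gamma))^{-2/3}+\gamma^2/n$, uniformly in $\gamma$ and $n$.

To describe the other limits, let $\Omega$ be the set of sequences $\bt=(t_1\ge t_2\ge\dots\ge0)$ such that $t_0:=1-2\sum_{k\ge1}t_k^3\ge0$. It is compact for coordinatewise convergence. The numbers $1/(\sigma b)$, in decreasing order, form a point $\bt(a)\in\Omega$. Put
\[
h(x)=\log\frac{1+x}{1-x}-2x,\qquad H_\bt(x)=\frac{t_0x^3}3+\sum_{k\ge1}h(t_kx).
\]
Let $s_\bt=-2\sum_{k\ge1}t_k$ if $t_0=0$, and $s_\bt=-\infty$ if $t_0>0$. For $s>s_\bt$ define
\[
G_\bt(s)=\det(I-B_s)_{L^2(\R_+)},\qquad B_s(\lambda,\xi)=\int_\cC e^{H_\bt(x)-x(s+\lambda+\xi)}\frac{\dd x}{2\pi\ii},
\]
and let $G_\bt(s)=0$ for $s\le s_\bt$. Thus $G_{\mathbf 0}=F_1$.

\begin{theorem}\label{thm:lim}
Every $G_\bt$ is a continuous distribution function. If $\sigma\to\infty$ and $\bt(a)\to\bt$, then $X$ converges in law to $G_\bt$, and every $\bt\in\Omega$ occurs in this way. If $\bt\ne\mathbf0$, then $1-G_\bt(s)\sim P(s)e^{-s/t_1}$ as $s\to\infty$, for a nonzero polynomial $P$.
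\end{theorem}

Since the constants are absolute, we can pass to both ends of the temperature range.

\begin{corollary}\label{cor:lpp}
For last passage percolation, let $b$ run over $a_1,\dots,a_n$ only in the definitions of $\sigma,\rho_k,\bt(a)$, and set $X=2(\tau-\sum_ja_j^{-1})/\sigma$ and $\eps=1/(\sigma a_*)$. Then Theorems~\ref{thm:exp}--\ref{thm:lim} hold with no condition on $\sigma$, after deleting the $\omega_m$ from $\cE$ and the terms in $\sigma^{-3}$ from $\eta$ and \eqref{two}. In particular, for all $n$ and $a$,
\[
d(X)\asymp\frac{\sum_ja_j^{-5}}{\big(\sum_ja_j^{-3}\big)^{5/3}}.
\]
\end{corollary}

In the setting of \eqref{BZ} this gives an expansion in powers of $N^{-2/3}$. With $s=2^{1/3}\gamma r$, it begins
\[
\P\big(\tau\le 2N/\gamma+rN^{1/3}\big)=F_1(s)-\frac{s^2F_1'(s)+2F_1''(s)}{5(4N)^{2/3}}+O(N^{-4/3}).
\]

\begin{corollary}\label{cor:kpz}
Let $\mathcal Z$ solve $\partial_t\mathcal Z=\frac12\partial_x^2\mathcal Z+\mathcal Z\dot W$ with $\mathcal Z(0,\cdot)=1$, where $\dot W$ is space-time white noise. For $t>1$, Theorem~\ref{thm:exp} holds for $X=2t^{-1/3}(\log\mathcal Z(t,0)+t/24-\log2)$, with $\sigma=\eps^{-1}=t^{1/3}$ and all $\rho_k=0$. Hence
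\[
\P(X\le s)=F_1(s)+\frac{8\zeta(3)}{3t}\big(F_1'''(s)-sF_1'(s)\big)+O(t^{-4/3}),
\]
and the Kolmogorov distance to $F_1$ has exact order $1/t$ as $t\to\infty$.
\end{corollary}

We claim no lower bound for polymers with $\sigma<\sigma_0$, and we do not treat the point-to-half-line model of \cite{BZ17}.

\medskip
The GOE limit for point-to-line problems goes back to Baik and Rains \cite{BR01}. For equal parameters, $\tau$ is a multiple of the top eigenvalue of a Laguerre orthogonal ensemble \cite{NR17,FW20}. For such ensembles Ma \cite{Ma12} proved an $O(n^{-2/3})$ bound, and Bornemann \cite{Bor24} found expansions that are linear in the derivatives of $F_1$; in the orthogonal case these rest on additional hypotheses. For general rates, Rahman \cite{Rah26} wrote the law of $\tau$ as a Fredholm determinant, which is $G_\bt$ for finitely supported $\bt$ with $t_0=0$. Deformations of $F_1$ by finitely many parameters were studied by Liechty, Nguyen and Remenik \cite{LNR20}.

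At positive temperature, \cite{BZ19} expresses the Laplace transform of $Z$ through Whittaker functions. The homogeneous polymer converges to the directed landscape \cite{Zha25}, and the KPZ equation to the KPZ fixed point \cite{QS23}; these results give no rate. Non-rigorous replica calculations for our geometry appear in \cite{LDC12,Gra17}, the former leading to a Fredholm Pfaffian. For point-to-point asymptotics see \cite{BCR13,BCD21}.

Our method is to write the square of the Laplace transform of $Z$ as a point-to-point Laplace transform. Related identities are Forrester's formula for $F_1^2$ \cite{For00} and the short-time relation between flat and stationary KPZ of Smith and Meerson \cite{SM18}. The linear system behind this step is modelled on the quantum differential equation of the Lagrangian Grassmannian, whose mirror is described in \cite{PR13}; we derive it directly. We then expand the Laplace transform up to the imaginary axis, where it is the characteristic function of $Z$, and invert it without loss of precision.

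\medskip
\noindent\textbf{Organization of the paper}: Sections~\ref{s2} and~\ref{s3} contain the exact formulae, and Section~\ref{s4} their asymptotic analysis. Theorem~\ref{thm:exp} is proved in Section~\ref{s5}, and the remaining results in Section~\ref{s6}.

\section{From point-to-line to point-to-point}\label{s2}

For $I\subset\{1,\dots,n\}$ let $Z_I=\sum_PW^P$. The sum runs over families $P$ of vertex-disjoint paths from the points $(i,1)$, $i\in I$, to the line, and $W^P$ is the product of the weights on $P$. Thus $Z_\emptyset=1$ and $Z_{\{1\}}=Z$.

For $u>0$ put $\varphi_I(u)=\E[Z_Ie^{-uZ}]$ and $L=\varphi_\emptyset$. Any Laurent polynomial in the weights times $e^{-uZ}$ is integrable, because each $W_v$ is at most $Z$ times a product of gamma variables. Write $D=u\frac{\mathrm d}{\mathrm du}$ and $d_i=2a_i-1$. We write $I\to I'$ if $I'$ is obtained from $I$ by replacing some $i<n$ by $i+1\notin I$.

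\begin{lemma}\label{ode}
For every $I$,
\begin{equation}\label{sys}
D\varphi_I=\sum_{i\in I}d_i\,\varphi_I-u\one_{1\notin I}\,\varphi_{I\cup\{1\}}-2\sum_{I\to I'}\varphi_{I'}-\one_{n\in I}\,\varphi_{I\setminus\{n\}}.
\end{equation}
\end{lemma}

\begin{proof}
Let $v$ be a vertex of a path $\pi$. Set $h^-_\pi(v)=1$ if $v$ is the first vertex or is entered horizontally, and $h_\pi^-(v)=0$ otherwise. Set $h^+_\pi(v)=1,0,\frac12$ according as $v$ is left horizontally, is left vertically, or is last. Put $c_\pi=h_\pi^--h_\pi^+$ on $\pi$ and $c_\pi=0$ elsewhere, and let $c_P=\sum_{\pi\in P}c_\pi$. If $\pi$ starts at $(i,1)$, telescoping gives $\sum_vc_\pi(v)=\frac12$ and $\sum_vc_\pi(v)\theta_v=a_i$. With $\partial_v=\partial/\partial W_v$, we claim that
\begin{align}
\sum_{P,v}c_P(v)\,W^P/W_v&=\sum_{I\to I'}Z_{I'}+\tfrac12\one_{n\in I}Z_{I\setminus\{n\}},\label{c1}\\
\sum_{P,v}c_P(v)\,W^P\,W_v\partial_vZ&=\tfrac12\big(ZZ_I-\one_{1\notin I}Z_{I\cup\{1\}}\big).\label{c2}
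\end{align}
Granting this, apply the integration by parts formula $\E[W_v\partial_vf]=\E[(\theta_v-1/W_v)f]$ to $f=c_P(v)W^Pe^{-uZ}$. Summing over $P$ and $v$ gives \eqref{sys}.

\emph{Proof of \eqref{c1}.} Let $v_l$ be the vertex in row $l$ of a fixed antidiagonal. Consider a pair $(P,v_r)$ with $c_P(v_r)>0$, and let $v_r,\dots,v_q$ be the longest run of vertices occupied by $P$. Disjointness forces $c_P(v_l)=c_P(v_r)$ along the run. For each $r\le l\le q$, reroute the path through $v_l$ via $v_{l+1}$, and mark $v_{q+1}$. The new pair has the same monomial and the opposite coefficient. The mirror operation inverts this map, and it applies to every pair with negative coefficient.

The rerouting fails only if $v_q=(q,1)$, which is then a starting point. In that case reroute for $l<q$ and delete $v_q$ from its path. This produces a family $P'$ with $W^{P'}=W^P/W_{v_r}$, and the step is again reversible. If $q<n$, the coefficient is $1$ and we obtain each family for $(I\setminus\{q\})\cup\{q+1\}$ once. If $q=n$, the coefficient is $\frac12$ and we obtain each family for $I\setminus\{n\}$ once.

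\emph{Proof of \eqref{c2}.} Let $T_{i,e}$ be the partition function from $(i,1)$ to $(e,n+1-e)$. Take a path $\varrho$ counted by $T_{i,e}$ and a path $\pi$ counted by $T_{1,e'}$. Suppose they meet, first at $v_1$ and last at $v_2$. Then $\sum_{v\in\varrho\cap\pi}c_\varrho(v)$ equals
\[
h^-_\varrho(v_1)-h^+_\varrho(v_2)=\tfrac12\big(1+\sgn(e-e')\big),
\]
plus a term $h_\varrho^-(v')-h_\varrho^+(v)$ for each two consecutive common vertices $v,v'$. These extra terms change sign when the pieces of $\varrho$ and $\pi$ between $v$ and $v'$ are exchanged, so they cancel in the sum over $\varrho,\pi$. For $e\ge e'$, exchanging tails shows that the meeting pairs have total weight $T_{i,e'}T_{1,e}$. Hence
\begin{equation}\label{single}
\sum_{\varrho,v}c_\varrho(v)W^\varrho\,W_v\partial_vZ=\sum_{e'}\tfrac12\big(1+\sgn(e-e')\big)T_{i,e'}T_{1,e}.
\end{equation}

Let $k=|I|$. Write $\sgn(e_1,\dots,e_k)$ for the sign of the sorting permutation, or $0$ if two entries agree. Exchanging tails preserves $\sum_\pi c_\pi(v)$ for every $v$. By the Lindstr\"om--Gessel--Viennot involution, we may therefore sum in \eqref{c2}, and in $Z_I$, over all $k$-tuples of paths, weighted by the sign of their end rows. Apply \eqref{single} to each path in turn. Then \eqref{c2} reduces to
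\[
\sum_{l=1}^k\big(1+\sgn(e_0-e_l)\big)\sgn(e_1,\dots,e_{l-1},e_0,e_{l+1},\dots,e_k)=\sgn(e_1,\dots,e_k)-\sgn(e_0,\dots,e_k).
\]
Both sides are antisymmetric in $e_1,\dots,e_k$, so let these be increasing. If $e_0$ equals one of them, both sides are $1$. Otherwise, if exactly $p$ of them are below $e_0$, both sides are $1-(-1)^p$.
\end{proof}

Let $m=n+1$, $\alpha=(a_1,\dots,a_n,0)$ and $\beta=(a_1,\dots,a_n,\frac12)$. Let $Y$ be the log-gamma partition function from $(1,1)$ to $(m,m)$ with shapes $\alpha_i+\beta_j$. By \cite[Theorem 3.8]{COSZ14} (see also \cite[Corollary 3.9]{OSZ14}), for $v>0$ and $\delta>\max_j\alpha_j$,
\begin{equation}\label{cosz}
\E e^{-vY}=\frac1{m!}\int_{(\delta+\ii\R)^m}\frac{\prod_{i,j}\Gamma(z_i-\alpha_j)}{\prod_{i\ne j}\Gamma(z_i-z_j)}\prod_{i}\Big[v^{\alpha_i-z_i}\prod_j\frac{\Gamma(z_i+\beta_j)}{\Gamma(\alpha_i+\beta_j)}\frac{\dd z_i}{2\pi\ii}\Big].
\end{equation}
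Transposing the array shows that $\alpha$ and $\beta$ may be exchanged in this formula.

\begin{proposition}\label{square}
For $u>0$ we have $L(u)^2=\E e^{-u^2Y/4}$.
\end{proposition}

\begin{proof}
Constants in this proof may depend on $n$ and $a$. Put $v=u^2/4$ and $\vartheta=v\frac{\mathrm d}{\mathrm dv}=D/2$.

\textbf{Step 1: A Wronskian.} For $k=-n,-n+2,\dots,n$ and large $\delta$, let
\[
f_k(v)=\int_{\delta+\ii\R}v^{-z}e^{\ii\pi kz}\prod_{j=1}^m\Gamma(z-\beta_j)\Gamma(z+\alpha_j)\dd z .
\]
Shifting the contour shows that $f_k$ and its derivatives decay faster than any power as $v\to\infty$, and that
\begin{equation}\label{hyp}
\vartheta(\vartheta+\tfrac12)\prod_{j=1}^n(\vartheta^2-a_j^2)\,f_k=(-1)^nvf_k .
\end{equation}
By the reflection formula, $\prod_{i\ne j}\Gamma(z_i-z_j)^{-1}$ is a constant times $\det(z_i^{j-1})\det(e^{\ii\pi kz_i})$. Exchange $\alpha$ and $\beta$ in \eqref{cosz} and apply the Cauchy--Binet identity. This gives
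\begin{equation}\label{wr}
\E e^{-vY}=\mathrm{const}\cdot v^{\sum_ja_j+1/2}\det(\vartheta^{j-1}f_k)_{j,k}.
\end{equation}

\textbf{Step 2: Intertwining.} On vectors indexed by subsets, define
\[
(c_j\varphi)_I=\pm\one_{j\notin I}\varphi_{I\cup\{j\}},\qquad(c_j^*\varphi)_I=\pm\one_{j\in I}\varphi_{I\setminus\{j\}},\qquad(\mathsf P\varphi)_I=(-1)^{|I|}\varphi_I,
\]
where $\pm=(-1)^{\#\{i\in I:\,i<j\}}$. The $c_j,c_j^*$ satisfy the canonical anticommutation relations and anticommute with $\mathsf P$. The system \eqref{sys} reads $D\varphi=\mathsf M_-\varphi$, where
\[
\mathsf M_\pm=\sum_jd_jc_j^*c_j-2\sum_{j<n}c_j^*c_{j+1}-c_n^*\mathsf P\pm uc_1 .
\]
Let $\mathsf A=q_0+\sum_{j\le n}(q_jc_j+r_jc_j^*)+r_{n+1}\mathsf P$, with scalar coefficients depending on $u$. The equation $D\mathsf A=\mathsf M_+\mathsf A-\mathsf A\mathsf M_-$ is equivalent to
\begin{equation}\label{chain}
\begin{gathered}
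Dq_0=ur_1,\qquad(D+d_1)q_1=2uq_0,\qquad(D+d_j)q_j=2q_{j-1}\quad(2\le j\le n),\\
Dr_{n+1}=q_n,\qquad(D-d_j)r_j=-2r_{j+1}\quad(1\le j\le n).
\end{gathered}
\end{equation}
Eliminating all unknowns except $r_{n+1}$ yields exactly \eqref{hyp} for $r_{n+1}/u$. So each $f_k$ provides a solution $\mathsf A$ with $r_{n+1}=uf_k$, and this solution decays faster than any power of $u$. The vector $\chi=\mathsf A\varphi$ satisfies $D\chi=\mathsf M_+\chi$.

\textbf{Step 3: The vector $\chi$ vanishes.} The off-diagonal entries of $\mathsf M_-$ are nonpositive, and those of $\mathsf M_+$ have the same moduli. The ratios $y_I=\chi_I/\varphi_I$ therefore satisfy
\[
Dy_I=\sum_{J\ne I}|(\mathsf M_-)_{IJ}|\,\frac{\varphi_J}{\varphi_I}\,(y_I\pm y_J),
\]
with signs depending on $I,J$. Hence $\max_I|y_I|$ is nondecreasing. It tends to $0$ at infinity provided the ratios $\varphi_J/\varphi_I$ grow at most polynomially, which we now check.

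For $u\ge1$ the sum $\Sigma=\sum_I\varphi_I$ satisfies $|\Sigma'|\le C\Sigma$, by \eqref{sys}. Also, each $u^{-\sum_{i\in I}d_i}\varphi_I$ is decreasing. Integrating its derivative over $[u,u+1]$ gives $\varphi_I(u)\ge cu^{-C}\varphi_J(u+1)$ whenever $J=I$ or $(\mathsf M_-)_{IJ}\ne0$. The directed graph of nonzero entries is strongly connected. Thus $\varphi_I(u)\ge cu^{-C}\Sigma(u+2^n)\ge c'u^{-C}\Sigma(u)$, and $\chi=0$.

\textbf{Step 4: Conclusion.} Regard $q_j,r_j$ as column vectors indexed by $k$, and let $\mathcal W=\det(r_{n+1},q_n,\dots,q_1)$. The equation $\chi_\emptyset=0$ says that $q_0=-r_{n+1}-\sum_{j\ge1}q_j\varphi_{\{j\}}/L$. By \eqref{chain},
\[
D\mathcal W=\Big(-\sum_jd_j-2u\frac{\varphi_{\{1\}}}L\Big)\mathcal W=\Big(-\sum_jd_j+2\frac{DL}L\Big)\mathcal W .
\]
So $\mathcal W=\mathrm{const}\cdot u^{n-2\sum_ja_j}L^2$. On the other hand, \eqref{chain} gives $\mathcal W=\mathrm{const}\cdot u^m\det(\vartheta^{j-1}f_k)$ with a nonzero constant. By \eqref{wr}, $\E e^{-vY}$ is a constant multiple of $L(u)^2$. Letting $u\to0$ shows that the constant is $1$.
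\end{proof}

\section{Fredholm determinants and Pfaffians}\label{s3}

Fix $0<\kappa\le\min(1,a_*)/12$. Let $\Gamma_1,\Gamma_2$ be upward polygonal contours, symmetric under conjugation. Their upper halves start at $-\kappa$ and $3\kappa$ respectively, pass through $6\kappa e^{\ii\pi/3}$ and $\frac12e^{\ii\pi/3}$, and continue vertically to $\frac14+\ii\infty$. With $v=u^2/4$ and $\Theta(z)=v^z\prod_{j\le m}\Gamma(\alpha_j-z)/\Gamma(\beta_j+z)$, define
\begin{equation}\label{K}
K(\lambda,\xi)=\int_{\Gamma_1}\frac{\dd z}{2\pi\ii}\int_{\Gamma_2}\frac{\dd w}{2\pi\ii}\,e^{-\lambda(z+2\kappa)-\xi(w-2\kappa)}\frac{\pi}{\sin\pi(z+w)}\frac{\Theta(z)}{\Theta(-w)} .
\end{equation}
The next formula is a form of the point-to-point formulae of \cite{BCR13,BCD21,IMS22}. We prove it because we need these particular contours.

\begin{proposition}\label{fred}
If $\Re u>0$, then $L(u)^2=\det(I-K)_{L^2(\R_+)}$. If $n\ge3$, the same holds for $u\in\ii\R\setminus\{0\}$.
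\end{proposition}

\begin{proof}
The operator $K$ is an integral of rank one operators. By Stirling's formula, on the vertical parts of the contours their trace norms are
\[
O\big(|z|^{-(m+1)/2}|w|^{-(m-1)/2}e^{-(\pi-|\arg v|)|\Im(z+w)|}\big),
\]
locally uniformly in complex $a$. So $K$ is trace class and analytic in $a$ and $u$, and for $n\ge3$ it is continuous up to $|\arg v|=\pi$. The determinant does not depend on $\kappa$. By analytic continuation we may assume that $u>0$ and that the $a_j$ are distinct and less than $\frac14$. We omit the conjugation by $e^{-2\kappa\lambda}$ from the notation.

Let $\mathsf c_j=-\operatorname{Res}_{\alpha_j}\Theta$. The Cauchy determinant and its trigonometric version turn the integrand of \eqref{cosz} into
\[
(-1)^m\det\Big(\frac1{z_i-\alpha_j}\Big)\det\Big(\frac\pi{\sin\pi(z_i-\alpha_j)}\Big)\prod_i\frac{\mathsf c_i}{\Theta(z_i)}.
\]
Take $\delta=\frac12$, apply Cauchy--Binet, and move the contour in each entry to $-\Gamma_2$. Since $1/\Theta$ vanishes at every $\alpha_j$, a pole is crossed only in the diagonal entries, where it contributes $1$. Therefore $\E e^{-vY}=\det(I-K_0)$, where
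\[
K_0(\lambda,\xi)=\sum_je^{-\alpha_j\lambda}\mathsf b_j(\xi),\qquad \mathsf b_j(\xi)=\mathsf c_j\int_{\Gamma_2}\frac{\pi e^{-\xi w}}{\sin\pi(\alpha_j+w)\,\Theta(-w)}\frac{\dd w}{2\pi\ii}.
\]

Next put
\[
U_k(z)=\frac{\Theta(z+k)}{\Theta(z)}=\prod_{l=0}^{k-1}\frac v{\prod_j(\alpha_j-z-l-1)(\beta_j+z+l)}.
\]
Move the $z$ contour in \eqref{K} to $\Re z=k+\frac12$ and let $k\to\infty$. The remaining integral vanishes, since $U_k$ decays factorially. The poles $z=\alpha_j+k$ and $z=k-w$ give $K=K_1+K_2$, with
\begin{align*}
K_1(\lambda,\xi)&=\sum_j\sum_{k\ge0}(-1)^kU_k(\alpha_j)e^{-(\alpha_j+k)\lambda}\,\mathsf b_j(\xi),\\
K_2(\lambda,\xi)&=\sum_{k\ge1}(-1)^{k-1}e^{-k\lambda}\int_{\Gamma_2}e^{(\lambda-\xi)w}U_k(-w)\frac{\dd w}{2\pi\ii}.
\end{align*}
All poles of $U_k(-w)$ lie to the right of $\Gamma_2$. Closing the contour to the left shows that the continuous kernel $K_2$ vanishes for $\lambda\ge\xi$, so $\det(I-K_2)=1$. It also shows that $(I-K_2)e^{-\alpha_j\,\cdot}=\sum_{k\ge0}(-1)^kU_k(\alpha_j)e^{-(\alpha_j+k)\,\cdot}$. Hence $I-K=(I-K_2)(I-K_0)$, and Proposition~\ref{square} finishes the proof.
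\end{proof}

Assume from now on that $\sigma\ge1$, and take $\kappa=1/(12\sigma)$. The contours $\sigma\Gamma_1,\sigma\Gamma_2$ follow the rays $\arg x=\pm\pi/3$ for $\frac12\le|x|\le\frac\sigma2$. Let $\cC_1$ and $\cC_2=\cC$ be the contours obtained by following these rays forever. Define
\[
K_s[f](\lambda,\xi)=-\int_{\cC_1}\frac{\dd x}{2\pi\ii}\int_{\cC_2}\frac{\dd y}{2\pi\ii}\,e^{-\lambda(x+\frac16)-\xi(y-\frac16)-s(x+y)}\,\frac{y\,f(x,y)}{x(x+y)}.
\]
Its trace norm is at most an absolute constant times the integral of the modulus of the integrand at $\lambda=\xi=0$. Let $\gE$ be Euler's constant, write $\sinc z=\sin(\pi z)/(\pi z)$, and set
\begin{gather*}
\Lambda(z)=\Gamma(1-2z)e^{-2\gE z}=\exp\sum_{l\ge2}\frac{\zeta(l)}l(2z)^l,\qquad R(z,w)=\Lambda(z)\Lambda(w)\frac{\cos(\pi z)\sinc w}{\sinc(z+w)},\\
\Phi(s)=L\big(e^{-\mu-\gE-\sigma s/2}\big),\qquad|\Im s|\le\pi/\sigma .
\end{gather*}
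With $H=H_{\bt(a)}$, the Weierstrass product gives $\prod_j\Gamma(a_j-z)/\Gamma(a_j+z)=e^{2\mu z+H(\sigma z)}$. Near $0$ we have $H(x)=x^3/3+\sum_k\rho_kx^k$. Use the duplication and reflection formulae in \eqref{K}, and substitute $z=x/\sigma$, $w=y/\sigma$. Proposition~\ref{fred} becomes
\begin{equation}\label{scaled}
\Phi(s)^2=\det(I-\widetilde K_s),\qquad\widetilde K_s=K_s\big[e^{H(x)+H(y)}R(x/\sigma,y/\sigma)\big]\ \text{ on the contours }\sigma\Gamma_1,\sigma\Gamma_2 .
\end{equation}

We now take the square root. The pair interaction that appears also occurs in the half-space Pfaffians of \cite{IMS22}.

\begin{lemma}\label{pf}
Let $E$ be holomorphic in $|x|<1$ with $E(0)=1$, and suppose that $E(x)e^{-sx}$ is continuous and decays exponentially on $\cC$. Put $N(\mathrm dx)=\Lambda(\nu x)E(x)e^{-sx}\dd x/(4\pi\ii x)$. As formal power series in $\nu$, the determinant $\det\big(I-K_s[E(x)E(y)R(\nu x,\nu y)]\big)$ is the square of
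\[
\sum_{k\ge0}\frac{(-1)^k}{k!}\int_{\cC^k}\prod_{i<j}\Big(\frac{x_i-x_j}{x_i+x_j}\Big)^2\frac{\sinc\nu(x_i-x_j)}{\sinc\nu(x_i+x_j)}\prod_iN(\mathrm dx_i).
\]
The same holds if $E$ is a formal series with such coefficients, still with $E(0)=1$.
\end{lemma}

\begin{proof}
Move $x$ from $\cC_1$ to $\cC_2$, collecting the pole at $0$. Both sides are then power series in the measure $N$, and they converge coefficientwise in $\nu$ by Hadamard's bound. It suffices to compare them when $N$ has finite support and $\nu$ is small. View $N$ as a diagonal matrix, let $J$ be the all-ones matrix, and put
\[
A(x,y)=\frac{y-x}{y+x},\qquad B(x,y)=\frac{\sin\pi\nu(y-x)}{\sin\pi\nu(y+x)}=\frac{\tan\pi\nu y-\tan\pi\nu x}{\tan\pi\nu y+\tan\pi\nu x}.
\]
We have $2yR(\nu x,\nu y)/(x+y)=\Lambda(\nu x)\Lambda(\nu y)(1+B(x,y))$. By Sylvester's identity, the determinant equals
\[
\det\big(I+(J-A)N(J+B)N-2JN\big)=(\det N)^2\det\begin{pmatrix}J-A&2J-N^{-1}\\N^{-1}&J+B\end{pmatrix}.
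\]
Subtracting the all-ones matrix from the block matrix leaves an antisymmetric matrix of even order. The adjugate of such a matrix is antisymmetric, so the subtraction does not change the determinant.

Let $\hat A,\hat B$ be the antisymmetric matrices obtained by adjoining the point $x=0$, and let $\hat N=\operatorname{diag}(1,-N)$. Eliminating the two new indices by a Schur complement gives
\[
(\det N)^2\det\begin{pmatrix}-A&J-N^{-1}\\N^{-1}-J&B\end{pmatrix}=(\det\hat N)^2\det\begin{pmatrix}-\hat A&-\hat N^{-1}\\\hat N^{-1}&\hat B\end{pmatrix}.
\]
By the Pfaffian minor summation formula \cite{Ste90}, this is the square of $\sum_{|V|\text{ even}}\det\hat N_V\Pf\hat A_V\Pf\hat B_V$. Schur's identity gives $\Pf\hat A_V=\prod_{i<j}\hat A(x_i,x_j)$, and likewise for $\hat B$. Since $\hat A(0,y)=\hat B(0,y)=1$, this sum is the stated one.
\end{proof}

The following relations are Virasoro constraints, in the spirit of \cite{ASvM95}.

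\begin{lemma}\label{rec}
We have $\langle p_1Q\rangle_s=-\partial_s\langle Q\rangle_s$ and, for $r\ge0$,
\[
\langle p_{2r+3}Q\rangle_s=\Big\langle sp_{2r+1}Q-2\sum_{l<2r}p_lp_{2r-l}Q-\sum_ll\,p_{l+2r}\frac{\partial Q}{\partial p_l}\Big\rangle_s,
\]
where $l$ is odd. If $Q$ has no constant term, then $\langle Q\rangle_s$ is a finite linear combination of the functions $s^iF_1^{(l)}(s)$, $l\ge1$.
\end{lemma}

\begin{proof}
The first relation is clear. For the second, multiply the integrand of \eqref{bracket} by $x_i^{2r+1}$, apply $\partial_{x_i}$, and sum over $i$. The integral of the result is zero. The one-body factors contribute $p_{2r+3}-sp_{2r+1}+2rp_{2r}$. The pair factors contribute
\[
2\sum_{i<j}\Big(\frac{x_i^{2r+1}-x_j^{2r+1}}{x_i-x_j}-\frac{x_i^{2r+1}+x_j^{2r+1}}{x_i+x_j}\Big)=2\sum_{l<2r}p_lp_{2r-l}-2rp_{2r}.
\]
Differentiating $Q$ gives the last term. The relation lowers the degree in $x$ and creates no constant term, so repeated use leaves only positive powers of $p_1$.
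\end{proof}

For example, $\langle p_3\rangle_s=-sF_1'$ and $\langle p_5\rangle_s=-s^2F_1'-2F_1''$.

\section{Steepest descent analysis}\label{s4}

From now on, constants are absolute or depend only on $M$, unless stated otherwise. We write $S=\max(0,-\Re s)$.

\begin{lemma}\label{descent}
On the rays $\arg x=\pm\pi/3$, the function $-\Re H_\bt(x)/|x|$ increases with $|x|$, with limit $-s_\bt/2$. Moreover,
\begin{equation}\label{ray}
\Re H(x)\le-\frac{|x|^3}{6(1+\eps^2|x|^2)}\qquad(\arg x=\pm\pi/3),
\end{equation}
and, for $|r|\ge r_0=\sqrt3/4$,
\begin{equation}\label{vert}
\big|e^{H(\sigma/4+\ii\sigma r)}\big|\le\big|e^{H(\sigma/4+\ii\sigma r_0)}\big|\,(|r|/r_0)^{-c\eps^{-3}}.
\end{equation}
Also $n\ge c\eps^{-3}$.
\end{lemma}

\begin{proof}
As in \cite{BZ17}, we compute
\[
-\Re h(re^{\ii\pi/3})=r-\frac12\log\frac{1+r+r^2}{1-r+r^2}=\int_0^r\frac{y^2(2+y^2)}{1+y^2+y^4}\dd y\ge\frac{r^3}{3(1+r^2)}.
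\]
Divided by $r$, this increases to $1$: use the integral for $r\le1$ and the logarithm for $r\ge1$. Summation gives the first claim. It also gives \eqref{ray}, since $\sum_b(\sigma b)^{-3}=\frac12$ and $1/(\sigma b)\le\eps$.

For $r\ge r_0$,
\[
-r\partial_r\Re H(\sigma/4+\ii\sigma r)=\sum_b\frac{br^2}{((b-\frac14)^2+r^2)((b+\frac14)^2+r^2)}\ge c\sum_j\frac1{1+a_j^2}.
\]
For the last bound, keep the terms $b=a_j+l$ with $l$ between $\max(1,a_j,r)$ and three times that number. Finally, $\sigma^3\le C\sum_j(a_j^{-3}+a_j^{-2})\le C\max(1,a_*^{-3})\sum_j(1+a_j^2)^{-1}$, so $\sum_j(1+a_j^2)^{-1}\ge c\eps^{-3}$.
\end{proof}

For $|x|\le\frac12$, the functions $H_\bt$ are uniformly bounded. By Stirling's formula, for $z=x/\sigma\in\Gamma_1$ and $w=y/\sigma\in\Gamma_2$,
\begin{equation}\label{Rb}
\Big|\frac{y\,R(z,w)}{x(x+y)}\Big|\le\frac{C|y|\,e^{-\pi|\Im(z+w)|}}{(1+|z|)(1+|w|)}.
\end{equation}

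We quote some facts on the limit law. Let $\mathsf K$ be the Airy kernel on $L^2(s,\infty)$ and $F_2=\det(I-\mathsf K)$. Let $q$ be the Hastings--McLeod solution of Painlev\'e II, so that $q\sim\Ai$ at $+\infty$ and $q\sim\sqrt{-s/2}$ at $-\infty$. Then
\[
F_2(s)=e^{-\int_s^\infty(y-s)q(y)^2\dd y},\qquad F_1(s)^2=F_2(s)e^{-\int_s^\infty q}
\]
by \cite{TW96}. In particular $F_1(s)\le Ce^{-cS^3}$. The top eigenvalue $\lambda_0$ of $\mathsf K$ satisfies $\log(1-\lambda_0)\sim-\frac{2\sqrt2}3|s|^{3/2}$ as $s\to-\infty$ \cite{Bot16}.

Let $K^0_s=K_s[e^{(x^3+y^3)/3}]$. Lemma~\ref{pf} at $\nu=0$ gives $\det(I-K_s^0)=F_1(s)^2$.

\begin{lemma}\label{res}
There is $C_0$ such that, if $|\Im s|\le C_0^{-1}e^{-C_0S^{3/2}}$, then
\[
\|(I-K_s^0)^{-1}\|\le Ce^{CS^{3/2}},\qquad|F_1^{(l)}(s)|\le C_le^{C_lS^{3/2}}F_1(\Re s)\quad(l\ge0).
\]
In this region, $s^iF_1^{(l)}(s)=O_{i,l}(e^{-cS^3})$ for $l\ge1$.
\end{lemma}

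\begin{proof}
Let $s$ be real, shift $\mathsf K$ to $L^2(\R_+)$, and let $\mathsf E$ be multiplication by $e^{-\lambda/6}$. Since $-y/(x(x+y))=1/(x+y)-1/x$,
\[
K_s^0=\mathsf E\mathsf K\mathsf E^{-1}+e^{-\lambda/6}\Big(1-\int_{s+\lambda}^\infty\Ai\Big)\otimes e^{\xi/6}\Ai(s+\xi).
\]
The rank one term and $\mathsf K\mathsf E^{-1}$ have norm at most $Ce^{CS}$. Hence
\[
(I-\mathsf E\mathsf K\mathsf E^{-1})^{-1}=I+\mathsf E(I-\mathsf K)^{-1}\mathsf K\mathsf E^{-1}
\]
has norm at most $Ce^{CS^{3/2}}$. In the Sherman--Morrison formula for the rank one perturbation, the denominator is $F_1^2/F_2\ge ce^{-CS^{3/2}}$. This proves the first bound for real $s$.

For $|\Im s|\le1$ we have $\|\partial_sK_s^0\|_1\le Ce^{CS^{3/2}}$. So the bound persists, and $F_1^2$ changes by a bounded factor, in a disc of radius $ce^{-CS^{3/2}}$ around each real point. Cauchy's estimates give the second bound. The last claim follows, because by \eqref{bracket} the derivatives of $F_1$ decay exponentially as $\Re s\to+\infty$.
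\end{proof}

Let $\widetilde\cE=\cE\,\Lambda(p_1/\sigma)$, and let $\widetilde\cE_j$ be its part of order $j$. Put $\ell=(\log\eps^{-1})^{1/2}$ and
\[
\mathcal S=\{s:\Re s\ge-\ell,\ |\Im s|\le\pi/\sigma\}.
\]
On $\mathcal S$ we have $e^{CS^{3/2}}=\eps^{-o(1)}$ as $\eps\to0$. Thus Lemma~\ref{res} applies there when $\eps$ is small.

\begin{proposition}\label{lap}
If $\eps$ is small enough in terms of $M$, then $\Phi(s)-\sum_{j\le M}\langle\widetilde\cE_j\rangle_s$ and its derivative in $\Re s$ are $O(\eps^{M+1})$, uniformly on $\mathcal S$.
\end{proposition}

\begin{proof}
\textbf{Step 1: Expansion of the kernel.} Introduce an auxiliary variable $\nu$ and write
\[
\exp\Big(\sum_k\rho_k\nu^{k-3}(x^k+y^k)\Big)R(\nu x/\sigma,\nu y/\sigma)=\sum_{j\ge0}f_j(x,y)\nu^j .
\]
The $f_j$ are polynomials, and $f_0=1$. Let $\varkappa=8\eps(1+|x|+|y|)^3$. The left side is holomorphic and bounded by $C$ for $|\nu|\le1/\varkappa$, so $|f_j|\le C\varkappa^j$. If $|x|,|y|\le\eps^{-1/4}$, then $\varkappa\le\frac12$, and the Taylor remainder of order $M$ at $\nu=1$ is at most $C\varkappa^{M+1}$.

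Put $K^j_s=K_s[e^{(x^3+y^3)/3}f_j]$. A polynomial times $e^{(S+\pi)|x|-c|x|^3}$ has integral $O(e^{CS^{3/2}})$ along the rays. We obtain, for $i=0,1$ and $j\le M$,
\begin{equation}\label{tn}
\|\partial_s^iK^j_s\|_1\le C\eps^je^{CS^{3/2}},\qquad\Big\|\partial_s^i\Big(\widetilde K_s-\sum_{j\le M}K_s^j\Big)\Big\|_1\le C\eps^{M+1}e^{CS^{3/2}},
\end{equation}
provided the region where $|x|$ or $|y|$ exceeds $\eps^{-1/4}$ is negligible. This is clear for the $K_s^j$.

For $\widetilde K_s$, the exponential in \eqref{Rb} absorbs $|e^{-\ii(\Im s)(x+y)}|$, because $|\Im s|\le\pi/\sigma$. On the rays beyond $\eps^{-1/4}$, \eqref{ray} gives $\Re H(x)\le-\eps^{-1/2}|x|/12$, which dominates $S|x|$. The vertical half-lines contribute $O(\sigma^Ce^{-c\sigma\eps^{-1/2}})$, by \eqref{ray} and \eqref{vert}. Since $\sigma\ge1/\eps$, the whole region contributes $O(e^{-c\eps^{-3/4}+CS^{3/2}})$.

\textbf{Step 2: Expansion of the determinant.} For small $\eps$ we have $n\ge3$, so \eqref{scaled} holds on all of $\mathcal S$. The operator $\Delta=(I-K_s^0)^{-1}(\widetilde K_s-K^0_s)$ has trace norm $\eps^{1-o(1)}$ at most. The function $\Phi/F_1$ is continuous on $\mathcal S$, positive on the real axis, and has square $\det(I-\Delta)$. Hence
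\[
\Phi=F_1\exp\big(\tfrac12\tr\log(I-\Delta)\big).
\]
Expand this by \eqref{tn} and Lemma~\ref{res}. We get $\Phi=\sum_{j\le M}\Phi_j$ up to an error which, together with its derivative, is
\[
O\big(\eps^{M+1}e^{CS^{3/2}}F_1(\Re s)\big)=O(\eps^{M+1}).
\]
Here $\sum_j\Phi_j\nu^j$ is the formal square root of $\det(I-\sum_j\nu^jK_s^j)$ with constant term $F_1$.

\textbf{Step 3: The coefficients.} We have $\log\sinc z=-\sum_{r\ge2\text{ even}}2\zeta(r)z^r/r$. Also, for even $r$,
\[
\sum_{i<j}\big[(x_i+x_j)^r-(x_i-x_j)^r\big]=\sum_{l\text{ odd}}\binom rlp_lp_{r-l}-2^{r-1}p_r .
\]
In the following product the even power sums therefore cancel:
\[
\prod_i\Lambda(x_i/\sigma)\prod_{i<j}\frac{\sinc((x_i-x_j)/\sigma)}{\sinc((x_i+x_j)/\sigma)}=\Lambda(p_1/\sigma)\exp\sum_{r\ge2}\frac{\zeta(r)\,\omega_r}{r\sigma^r}.
\]
The formula defining $\omega_r$ gives $\omega_2=0$. Lemma~\ref{pf} now shows that $\Phi_j=\langle\widetilde\cE_j\rangle_s$.
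\end{proof}

\section{The GOE expansion}\label{s5}

\begin{proof}[\bf Proof of Theorem~\ref{thm:exp}]
By Lemmas~\ref{rec} and~\ref{res}, all terms of the expansion are bounded when $\eps\le1$. We may thus assume that $\eps$ is small. Let $s\ge-\ell+2$ be real, and put $V=Ze^{-\mu-\sigma s/2}$ and $T=e^{\sigma/2}$.

\textbf{Step 1: Smoothing.} Let $\mathsf N$ be independent of $Z$, with characteristic function $(1-|t|)_+$. Fourier inversion gives
\[
\mathcal J(s):=\P(|V+\mathsf N/T|\le1)=\frac2\pi\int_0^T\frac{\sin t}t\Big(1-\frac tT\Big)\Re\Phi\Big(s-\frac{2\lambda_t}\sigma\Big)\dd t,
\]
where $\lambda_t=\log t+\gE-\ii\pi/2$. The argument of $\Phi$ stays in $\mathcal S$. Let $\delta=T^{-1/2}$, which is $O(\eps^{M+1})$. Since $\P(|\mathsf N|>\sqrt T)\le C\delta$,
\begin{equation}\label{sand}
\P(V\le1-\delta)-C\delta\le\mathcal J(s)\le\P(V\le1+\delta)+C\delta .
\end{equation}

\textbf{Step 2: Inversion.} Each derivative of $\Phi_j=\langle\widetilde\cE_j\rangle_s$ is $O(\eps^j)$ on $\mathcal S$. By Proposition~\ref{lap} and Taylor's formula,
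\[
\Phi\Big(s-\frac{2\lambda_t}\sigma\Big)=\sum_{i+j\le M}\frac{\Phi_j^{(i)}(s)}{i!}\Big(-\frac{2\lambda_t}\sigma\Big)^i+r(t),
\]
where $|r(t)|+|tr'(t)|\le C\eps^{M+1}(1+|\log t|)^{M+1}$. The contribution of $r$ to $\mathcal J(s)$ is $O(\eps^{M+1})$. On $(0,1)$ this is immediate. On $(1,T)$, integrate by parts once and use $|(r(t)(1/t-1/T))'|\le(|r|+|tr'|)/t^2$.

For real $|x|<1$,
\[
\frac2\pi\int_0^\infty\frac{\sin t}t\,\Re e^{x\lambda_t}\dd t=\frac2\pi e^{\gE x}\cos\frac{\pi x}2\,\Gamma(x)\sin\frac{\pi x}2=\frac{e^{\gE x}}{\Gamma(1-x)}=\frac1{\Lambda(x/2)}.
\]
Differentiating at $x=0$ evaluates the integrals of $\Re\lambda_t^i$. Inserting the cutoff $(1-t/T)_+$ changes them by $O(T^{-1}\log^iT)$, again by integration by parts. Since $-\partial_s$ acts as multiplication by $p_1$, the net effect is to divide $\widetilde\cE$ by $\Lambda(p_1/\sigma)$. So
\[
\mathcal J(s)=\sum_{j\le M}\langle\cE_j\rangle_s+O(\eps^{M+1}).
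\]
The sum is uniformly Lipschitz in $s$, so \eqref{sand} proves the theorem for $s\ge-\ell+3$. For $s\le-\ell+3$ the sum is $O(e^{-c\ell^3})=O(\eps^{M+1})$. By monotonicity, so is $\P(X\le s)$.

\textbf{Step 3: The first terms.} We have $\cE_1=0$, $\cE_2=\rho_5p_5$ and $\cE_3=\frac{8\zeta(3)}{3\sigma^3}(p_3-p_1^3)$. The coefficients of $\cE_4$ and $\cE_5$ are multiples of $\rho_7$, $\rho_5^2$, $\sigma^{-4}$, $\rho_5\sigma^{-3}$ and $\sigma^{-5}$, all of which are $O(\eps\eta)$. If $a_*\le1$, then $\rho_5\ge\frac25\eps^5$; otherwise $\sigma^{-3}=\eps^3$. In both cases
\begin{equation}\label{epseta}
\tfrac25\eps^5\le\eta\le2\eps^2 .
\end{equation}
Taking $M=5$ and using Lemma~\ref{rec} gives \eqref{two}.
\end{proof}

\section{Limit laws and the distance to GOE}\label{s6}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lim}]
Constants here may depend on $\bt$ and $s$.

\textbf{Step 1: Convergence for $s>s_\bt$.} Let $\bt'\to\bt$ in $\Omega$. We have
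\[
H_{\bt'}(x)=\frac{x^3}3+\sum_{k\ge1}\Big[h(t'_kx)-\frac23(t_k'x)^3\Big],\qquad t_k'\le(2k)^{-1/3},
\]
so $e^{H_{\bt'}}\to e^{H_\bt}$ locally uniformly off the poles. By the monotonicity in Lemma~\ref{descent}, there is $\delta>0$ such that eventually $|e^{H_{\bt'}(x)-sx}|\le Ce^{-\delta|x|}$ on $\cC_1\cup\cC_2$. Hence $B_s$ is trace class, analytic in $s>s_\bt$, and continuous in $\bt$.

Now let $\sigma\to\infty$ and $\bt(a)\to\bt$. By \eqref{vert} and \eqref{Rb}, the vertical half-lines contribute $O(\sigma^Ce^{-\delta\sigma/2})$ to $\|\widetilde K_s\|_1$. Dominated convergence gives $\widetilde K_s\to K_s[e^{H_\bt(x)+H_\bt(y)}]$ in trace norm. By Lemma~\ref{pf} at $\nu=0$, we get $\Phi(s)\to|G_\bt(s)|$.

For real $s$ we have $\Phi(s)=\P(X+2(\mathsf G-\gE)/\sigma\le s)$, with $\mathsf G$ an independent standard Gumbel variable. It follows that $\P(X\le s)\to|G_\bt(s)|$ for $s>s_\bt$.

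Every $\bt$ is such a limit. Call a point \emph{finite} if it has finite support and $t_0=0$. A finite point arises from $a_k=\delta/t_k$ as $\delta\to0$. Finite points are dense in $\Omega$: keep the nonzero numbers among $t_1,\dots,t_k$, add $k$ copies of $(t_0/2k)^{1/3}$, and normalize. A diagonal argument completes the claim.

In particular, $|G_\bt|$ is nondecreasing on $(s_\bt,\infty)$. Since $G_\bt$ is analytic there and tends to $1$ at $+\infty$, it is positive on that interval.

\textbf{Step 2: The right tail.} Let $t_1>0$. The first pole of $e^{H_\bt}$ is at $1/t_1$. Pushing the finite part of $\cC$ to the right gives $\|B_s\|_1=O(e^{-3s/(4t_1)})$. Crossing the pole gives
\[
\tr B_s=\int_\cC e^{H_\bt(x)-sx}\frac{\dd x}{4\pi\ii x}=P(s)e^{-s/t_1}+O(e^{-s(1/t_1+\delta)}),
\]
with $P\ne0$ and $\delta>0$. The tail estimate follows from $1-G_\bt=\tr B_s+O(\|B_s\|_1^2)$.

\textbf{Step 3: No mass is lost on the left.} It remains to prove that $G_\bt(s)\to0$ as $s\downarrow s_\bt$. We may assume $\bt\ne\mathbf0$.

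For finite $\bt$, Step 1 identifies $G_\bt$ on $(s_\bt,\infty)$ with the distribution function of $2\tau+s_\bt$, where $a_k=1/t_k$. Since $\tau$ is at least a weight of rate $2/t_1$, we get $G_\bt(s)\le(s-s_\bt)/t_1$. The approximation in Step 1 extends this bound to all $\bt$ with $s_\bt>-\infty$.

Suppose $s_\bt=-\infty$. The operator $B_s$ is self-adjoint and tends to $0$ as $s\to+\infty$. Since $G_\bt>0$, its eigenvalues stay below $1$. For $\lambda<1$ we have $\log(1-\lambda)\le-\lambda-c\min(\lambda^2,|\lambda|)$. Thus, once the Hilbert--Schmidt norm $\|B_s\|_2$ exceeds $1$,
\[
G_\bt(s)\le\exp\big(-\tr B_s-c\|B_s\|_2\big).
\]
The kernel is a nonzero function of $s+\lambda+\xi$, so $\|B_s\|_2\to\infty$ as $s\to-\infty$. It suffices to bound $\tr B_s$ along some sequence $s\to-\infty$.

For a finite point and $s>s_\bt$, Jordan's lemma gives
\[
2\tr B_s-\one_{s<0}=\int_{\ii\R}\frac{e^{H_\bt(x)}-1}x\,e^{-sx}\frac{\dd x}{2\pi\ii}\qquad(s\ne0).
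\]
On $\ii\R$, the function $H_\bt$ is imaginary and $|H_\bt(x)|\le|x|^3/3$. By Plancherel's theorem, $\int_{s_\bt}^\infty(2\tr B_s-\one_{s<0})^2\dd s$ is bounded by an absolute constant. Fatou's lemma extends this bound to our $\bt$, and the required sequence exists.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:rate}]
The upper bound follows from \eqref{two}.

We first show that $d(X)\ge c\eta$ when $\eps$ is below some absolute $\eps_1$. Otherwise there is a sequence with $\eps\to0$ and $\sup_s|\P(X\le s)-F_1(As+B)|=o(\eta)$, for suitable $A,B$. Evaluating \eqref{two} at two points shows that $A-1$ and $B$ are $O(\eta)$. Divide by $\eta$ and pass to a subsequence. The density $y=F_1'$ then satisfies
\[
c_1(s^2y+2y')+c_2(y''-sy)+(c_3+c_4s)y=0,\qquad(c_1,c_2)\ne(0,0).
\]
The Painlev\'e representation gives $y>0$, and $y'/y=O(s^{1/2})$, $y''/y=O(s)$ as $s\to+\infty$. Hence $c_1=0$, and $y''=(c_5+c_6s)y$. If $c_6\ne0$, every nonzero solution changes sign. If $c_6=0$, no nonzero solution is integrable on $\R$. Both cases are impossible.

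Next we show that $d(X)\ge c$ when $\eps\ge\eps_1$ and $\sigma$ is large. Otherwise there is a sequence with $\sigma\to\infty$, $d(X)\to0$ and $\bt(a)\to\bt$, where $t_1\ge\eps_1$. By Theorem~\ref{thm:lim} and convergence of types, $G_\bt$ is an affine image of $F_1$. This contradicts its exponential right tail. Since $\eta\le2$, the lower bound is proved.

Finally, an affine normalization converges to $F_1$ if and only if $d(X)\to0$. When $\sigma\to\infty$, the two bounds and \eqref{epseta} show that this is equivalent to $\sigma a_*\to\infty$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:lpp}]
Apply the theorems to $\delta a$ and let $\delta\to0$ with $n$ fixed. The polymer scale tends to infinity, while $\delta\mu$, $\delta\sigma$, $\rho_k$, $\eps$ and $\bt(\delta a)$ converge to their zero temperature versions. The law of $\tau$ is continuous, so the distribution functions converge uniformly, and all bounds pass to the limit. The convergence statement in Theorem~\ref{thm:lim} follows by a diagonal argument.
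\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:kpz}]
Take $a_j\equiv\gamma=\sqrt{n/t}$ and let $n\to\infty$. The variables $W_v/\E W_v$ have variance $(2\gamma-2)^{-1}$ and, after standardization, bounded fourth moments. We use the intermediate disorder theorem \cite{AKQ14,CSZ17}: for mean one weights of this kind with variance asymptotic to $\frac12\sqrt{t/n}$, the ratio $Z/\E Z$ converges in law to $\mathcal Z(t,0)$.

Here $\E Z=\frac12(\gamma-\frac12)^{-n}$ and $\psi(\gamma)=\log(\gamma-\frac12)+\frac1{24\gamma^2}+O(\gamma^{-3})$. So $\mu=\log(2\E Z)-t/24+o(1)$. Moreover $\sigma^3\to t$, $\eps\to t^{-1/3}$ and $\rho_k\to0$, and Theorem~\ref{thm:exp} passes to the limit. The coefficient of $1/t$ is not identically zero, because the positive function $F_1'$ does not solve the Airy equation.
\end{proof}

\end{document}
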